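# Sharp orders for the perturbation expansion of stochastic tracking algorithms under slow mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aguech, Moulines and Priouret (2000) expanded the error of a tracking algorithm with step-size $\mu$ into terms $J^{(n)}$. They proved that $J^{(n)}=O(\mu^{(n-1)/2})$ when the dependence of the regressors decays fast enough, and bounded the remainder assuming exponential stability of the random matrix products. We determine the worst-case order of the terms under polynomial mixing. For bounded coefficients with mixing rate $k^{-a}$, and $qn>2$, this order in $L_q$ is $\mu^{\min(n/2,\,a/q)-1/2}$. The rate $O(k^{-qn/2})$ is necessary and sufficient for the classical bound. We also bound the remainder without exponential stability: with high probability in general, and in $L_q$, at the optimal order, for algorithms such as the normalized LMS. Nonstationary coefficients, heavy tails and noise correlated with the regressors are covered.

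**Keywords.** Adaptive tracking, perturbation expansion, strong mixing, iterated sums, products of random matrices.

## 1. Introduction

Consider the linear regression

$$y_t=\phi_t^T\theta_t+v_t,\qquad t\ge0, \tag{1}$$

whose parameter $\theta_t\in\mathbb R^d$ drifts in time and is estimated by

$$\hat\theta_{t+1}=\hat\theta_t+\mu L_t(y_t-\phi_t^T\hat\theta_t). \tag{2}$$

The gain $L_t=\phi_t$ gives the LMS algorithm, and $L_t=\phi_t/(\varepsilon_0+|\phi_t|^2)$, $\varepsilon_0>0$, gives the normalized LMS.

First-order approximations of the error of (2) go back to Ljung and Priouret (1991) and Solo (1992). Aguech, Moulines and Priouret (2000), cited below as AMP, obtained an expansion of arbitrary order, which has become a standard tool in linear stochastic approximation. Durmus et al. (2021) expand the error for Markov chains satisfying a super-Lyapunov drift condition. Durmus et al. (2025) and Levin, Naumov and Samsonov (2025) bound the first terms explicitly for uniformly geometrically ergodic chains. Butyrin et al. (2026) use terms of high order for bounded independent coefficients.

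These later works concern geometrically mixing data and, like AMP, use the exponential stability of a random matrix product. That property can fail at every polynomial mixing rate; see Example 1 of Durmus et al. (2021), and Section 5 below. For long-range dependent data there are convergence rates for the error itself (Kouritzin and Sadeghi (2015), Chandak et al. (2026)). To our knowledge, it was not known how much mixing the expansion needs, what its terms become under slower mixing, or whether it remains valid without exponential stability. We answer these three questions.

Put $\tilde\theta_t=\hat\theta_t-\theta_t$, $w_{t+1}=\theta_{t+1}-\theta_t$ and $F_t=L_t\phi_t^T$. Then

$$\tilde\theta_{t+1}=(I-\mu F_t)\tilde\theta_t+\mu L_tv_t-w_{t+1}. \tag{3}$$

By linearity, $\tilde\theta_t$ is a transient plus $\mu\,{}^v\delta_t+{}^w\delta_t$, where ${}^v\delta$ and ${}^w\delta$ solve

$$\delta_{t+1}=(I-\mu F_t)\delta_t+\xi_t,\qquad\delta_0=0, \tag{4}$$

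with $\xi_t=L_tv_t$ and $\xi_t=-w_{t+1}$ respectively. We study (4) for general random $d\times d$ matrices $F_t$, and return to (2) in Section 4.

## 2. The perturbation expansion

Let $\bar F_t=EF_t$ and $Z_t=\bar F_t-F_t$. The terms of the expansion start from zero and satisfy

$$J^{(0)}_{t+1}=(I-\mu\bar F_t)J^{(0)}_t+\xi_t,\qquad J^{(r)}_{t+1}=(I-\mu\bar F_t)J^{(r)}_t+\mu Z_tJ^{(r-1)}_t. \tag{5}$$

The remainders are $H^{(n)}_t=\delta_t-\sum_{r=0}^nJ^{(r)}_t$, with $H^{(-1)}=\delta$. For $n\ge0$,

$$H^{(n)}_{t+1}=(I-\mu F_t)H^{(n)}_t+\mu Z_tJ^{(n)}_t. \tag{6}$$

In all products, later times stand on the left. For $s\le t$, define kernels by

$$\Phi(t,s)=\prod_{u=s+1}^t(I-\mu F_u),\qquad \prod_{u=s+1}^t(I-\mu\bar F_u+z\mu Z_u)=\sum_{r\ge0}z^rT_r(t,s). \tag{7}$$

Set $R_n=\Phi-\sum_{r=0}^nT_r$ and $R_{-1}=\Phi$. Then

$$J^{(r)}_{t+1}=\sum_{s=0}^tT_r(t,s)\xi_s,\qquad H^{(n)}_{t+1}=\sum_{s=0}^tR_n(t,s)\xi_s. \tag{8}$$

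In the terminology of Section 3, Theorem 1 of AMP reads as follows. Let $q\ge p\ge2$. Suppose that (S) holds, that $\xi\in\mathcal N(p,q)$, and that $F$ is $(\omega,q(n+2))$-weakly dependent with

$$\sum_k(k+1)^{q(n+2)/2-1}\omega(k)<\infty. \tag{9}$$

Then

$$\sup_t\|J^{(r)}_t\|_p\le K\rho(\xi)\,\mu^{(r-1)/2},\qquad 0\le r\le n. \tag{10}$$

Their Theorem 2 bounds $H^{(n-1)}$ by a higher moment of $J^{(n)}$, provided a moment of $\Phi(t,s)$ decays exponentially in $\mu(t-s)$.

Our argument has two parts. The first is a maximal inequality for the kernels $T_r$, valid at the critical mixing rate and at slower rates. The second is a pathwise bound: $\Phi(t,s)$ decays exponentially once $t-s$ exceeds a random time that does not depend on $\mu$. Combining the two bounds the remainder with no loss of integrability.

## 3. Main results

### 3.1. Notation

We write $|\cdot|$ for the Euclidean norm and the associated operator norm, and $\|X\|_p=(E|X|^p)^{1/p}$. Intervals are intervals of integers, and $|B|$ is the cardinality of $B$. Constants $C,K,c$ do not depend on $\mu$ or on time. No stationarity is assumed in the upper bounds.

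The strong mixing coefficient $\alpha(k)$ of a process $X$ is the supremum of $|P(A\cap A')-P(A)P(A')|$ over all $t$, all $A\in\sigma(X_u,u\le t)$ and all $A'\in\sigma(X_u,u\ge t+k)$.

We say that $X$ has *tails of order* $b<\infty$ if $\sup_tP(|X_t|>x)=O(x^{-b})$. Tails of order $\infty$ mean that $X$ is uniformly bounded.

Let $\omega(k)$, $k\ge0$, be positive and decrease to zero. Following Doukhan and Louhichi (1999) and AMP, $X$ is *$(\omega,m)$-weakly dependent* if

$$|\operatorname{cov}(X_{t_1,l_1}\cdots X_{t_i,l_i},\ X_{t_{i+1},l_{i+1}}\cdots X_{t_j,l_j})|\le C\omega(t_{i+1}-t_i)$$

for all $1\le i<j\le m$, all $t_1\le\dots\le t_j$ and all coordinates $l_1,\dots,l_j$. The gap zero is included, as in the proof of Proposition 5 of AMP.

### 3.2. Assumptions on the matrices

Our basic stability assumption concerns only the deterministic averaged system.

**(S)** There are $K_0\ge1$ and $\beta,\mu_0>0$ with $\beta\mu_0<1$ such that $|T_0(t,s)|\le K_0(1-\beta\mu)^{t-s}$ for $0\le s\le t$ and $0<\mu\le\mu_0$.

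Some statements also use the following condition, which requires no decay.

**(U)** $|\Phi(t,s)|\le K_1$ almost surely, for $0\le s\le t$ and $0<\mu\le\mu_0$.

Call $(m,\eta)$ *admissible* if $m\ge2$, $0<\eta\le1/2$ and $(m,\eta)\ne(2,1/2)$.

**Definition.** Let $(m,\eta)$ be admissible. A process with bounded means belongs to $\mathcal D(m,\eta)$ if one of the following holds.

- **(SM)** For some $b\in(m,\infty]$, it has tails of order $b$ and $\alpha(k)^{1/m-1/b}=O(k^{-\eta})$.
- **(WD)** The number $m$ is a multiple of 4, and the process is $(\omega,m)$-weakly dependent with $\omega(k)=O(k^{-m\eta})$.

We put $\zeta=m\eta$ under (SM) and $\zeta=m\eta/2$ under (WD). Centering preserves both conditions; for (WD) this follows by multilinearity.

### 3.3. Assumptions on the excitation

As in AMP, $\xi\in\mathcal N(p,q)$ means that there is $\rho(\xi)<\infty$ such that

$$\Big\|\sum_{k=s}^tG_k\xi_k\Big\|_p\le\rho(\xi)\Big(\sum_{k=s}^t\|G_k\|_q^2\Big)^{1/2} \tag{11}$$

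for all $s\le t$ and all $\sigma(F)$-measurable $d\times d$ matrices $G_k\in L_q$. AMP use row vectors, which changes $\rho$ only by a dimensional factor.

For jointly stationary processes, (11) forces $E(\xi_t\mid F)=0$, as one sees by aligning $G_k$ with $E(\xi_k\mid F)$. Theorem 3 treats excitations that need not have this property.

### 3.4. Statement of the results

**Theorem 1.** *Let $q\ge p\ge2$ and $n\ge1$. Assume (S), $\xi\in\mathcal N(p,q)$, and $F\in\mathcal D(m,\eta)$ with $m\ge qn$. There is $K$, independent of $\xi$, such that for $0<\mu\le\mu_0$ and $0\le r\le n$,*

$$\sup_t\|J^{(r)}_t\|_p\le K\rho(\xi)\,\mu^{r\eta-1/2}. \tag{12}$$

*If $q$ is an even integer and $m=qn$, divisibility by 4 may be dropped from (WD).*

This contains Theorem 1 of AMP. Indeed, (9) implies $\omega(k)=o(k^{-q(n+2)/2})$. Hence (WD) holds with $\eta=1/2$ and $m=4\lceil qn/4\rceil<q(n+2)$.

The next theorem shows that the same hypotheses control the remainder.

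**Theorem 2.** *Let $q\ge p\ge2$, and assume (S) and $\xi\in\mathcal N(p,q)$. In each case below there are $\mu_1>0$ and $K$, independent of $\xi$, such that the conclusion holds for $0<\mu\le\mu_1$.*

*(i) Let $n\ge1$ and $F\in\mathcal D(m,\eta)$ with $m\ge qn$. There are events $\Omega_{t,\mu}\in\sigma(F)$ such that, for all $t$,*

$$P(\Omega_{t,\mu}^c)\le K\mu^\zeta,\qquad \|H^{(n-1)}_{t+1}1_{\Omega_{t,\mu}}\|_p\le K\rho(\xi)\,\mu^{n\eta-1/2}. \tag{13}$$

*(ii) Let $n\ge0$. If (U) holds and $F$ has mixing rate $\alpha(k)=O(k^{-a})$ with $a>q/2$, then*

$$\sup_t\|H^{(n-1)}_t\|_p\le K\rho(\xi)\,\mu^{\min(n/2,\,a/q)-1/2}. \tag{14}$$

**Theorem 3.** *Let $p\ge2$ and $n\ge0$. Assume (S) and $E\xi_t=0$, but not (11). The following hold for all sufficiently small $\mu$.*

*(i) If the pair $(F,\xi)$ belongs to $\mathcal D(m,\eta)$ with $m\ge p(n+1)$, then, with events $\Omega_{t,\mu}$ as in Theorem 2,*

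$$\sup_t\Big(\|J^{(n)}_{t+1}\|_p+\|H^{(n-1)}_{t+1}1_{\Omega_{t,\mu}}\|_p\Big)\le K\mu^{(n+1)\eta-1}. \tag{15}$$

*(ii) If (U) holds, $\xi$ is uniformly bounded, and $(F,\xi)$ has mixing rate $O(k^{-a})$ with $a>p$, then*

$$\sup_t\|H^{(n-1)}_t\|_p\le K\mu^{\min((n+1)/2,\,a/p)-1}. \tag{16}$$

For tails of order $b$ and mixing rate $O(k^{-a})$, set

$$e_n(q)=\min\Big\{\frac n2,\ a\Big(\frac1q-\frac nb\Big)\Big\}. \tag{17}$$

When $b>qn$, the choice $m=qn$, $\eta=e_n(q)/n$ gives the order $\mu^{e_n(q)-1/2}$ in Theorems 1 and 2. In the same way, Theorem 3 gives $\mu^{e_{n+1}(p)-1}$ when $b>p(n+1)$.

If this choice produces the excluded pair $(2,1/2)$, one increases $m$ slightly. That is possible unless $a(1-2/b)=1$, and in this single case our bounds lose an arbitrarily small power of $\mu$.

These exponents cannot be improved.

**Theorem 4.** *Let $a>0$ and $p,q\ge2$. The examples in (i)–(iii) are scalar and stationary, satisfy (S), and have $F_t\ge0$, $E\xi_t=0$ and joint mixing rate $O(k^{-a})$.*

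*(i) Let $n\ge1$ and $b\in(qn,\infty]$. There is an example with tails of order $b$ and $\xi\in\mathcal N(q,q)$ such that, for all small $\mu$,*
$$\sup_t\|J^{(n)}_t\|_q\ge c\mu^{e_n(q)-1/2}.$$
*If $b=\infty$, it satisfies (U), and $H^{(n-1)}$ obeys the same lower bound.*

*(ii) Let $n\ge0$ and $b\in(p(n+1),\infty]$. There is an example in which $(F,\xi)$ has tails of order $b$ and, for all small $\mu$,*
$$\sup_t\|J^{(n)}_t\|_p\ge c\mu^{e_{n+1}(p)-1}.$$
*If $b=\infty$, it satisfies (U), and $H^{(n-1)}$ obeys the same lower bound.*

*(iii) If $a\le q/2$, there is an example satisfying (U), with $\xi\in\mathcal N(q,q)$ and $\sup_t\|\delta_t\|_q=\infty$ for every $\mu>0$. If $a\le p$, there is one satisfying (U), with bounded $\xi$ and $\sup_t\|\delta_t\|_p=\infty$ for every $\mu>0$.*

*(iv) Let $qn>2$, and let $\epsilon(k)>0$ decrease to zero. The bound $\sup_t\|J^{(n)}_t\|_q=O(\mu^{(n-1)/2})$ holds for every bounded $F$ satisfying (S) and $\alpha(k)\le\epsilon(k)$, $k\ge1$, and every $\xi\in\mathcal N(q,q)$, if and only if*
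$$\epsilon(k)=O(k^{-qn/2}).$$
*For even $q$, the same equivalence holds for $(\epsilon,qn)$-weakly dependent $F$.*

We do not claim that $\zeta$ is optimal, nor that (WD) is optimal for every real $q$.

## 4. Performance of tracking algorithms

We now apply these results to (2), with $\tilde\theta_0$ deterministic and $p\ge2$.

- **(H1)** The algorithm is the normalized LMS, or the LMS with uniformly bounded regressors, and (S) holds. For (S) it suffices that $\bar F_t\ge\beta I$ for all $t$.
- **(H2)** The regressors have mixing rate $O(k^{-a})$ with $a>p/2$.
- **(H3)** The processes $v$ and $w$ are martingale differences independent of $\phi$, with $\|v_t\|_p\le\sigma_v$ and $\|w_t\|_p\le\sigma_w$.

Here $L_t$ is bounded, and $F_t$ is bounded, symmetric and nonnegative. So (U) holds with $K_1=1$ for small $\mu_0$. For the normalized LMS, the regressors need no moments.

**Proposition 1.** *Under (H1)–(H3), for every $n\ge0$, all small $\mu$ and all $t$,*

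$$\Big\|\tilde\theta_{t+1}-\sum_{r<n}\big(\mu\,{}^vJ^{(r)}_{t+1}+{}^wJ^{(r)}_{t+1}\big)\Big\|_p\le K(\mu\sigma_v+\sigma_w)\mu^{\min(n/2,\,a/p)-1/2}+K|\tilde\theta_0|\Big(e^{-\beta\mu t/4}+(t+1/\mu)^{-a/p}\Big).$$

For covariances, the threshold $a/2$ in the $L_2$ bound improves to $a$.

**Proposition 2.** *Assume (H1)–(H3) with $p=2$, so that $a>1$. Let $(\delta,\sigma)$ be $({}^v\delta,\sigma_v)$ or $({}^w\delta,\sigma_w)$. For every $n\ge1$ and all small $\mu$,*

$$\sup_t\Big|E\delta_t\delta_t^T-\sum_{i+j<n}EJ^{(i)}_tJ^{(j)T}_t\Big|\le K\sigma^2\mu^{\min(n/2,\,a)-1}.$$

Both proofs are in Appendix C.

The case $n=3$ is the second-order covariance approximation used in Section 5 of AMP. Its error tends to zero as soon as $a>1$, and is $O(\mu^{1/2})$ for $a\ge3/2$. The route through (9) requires at least $a>5$, together with exponential stability. For $a\le1$ the variance itself can be unbounded, as the next section shows.

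## 5. A worked-out example: outages and bursts

We prove Theorem 4 with a scalar LMS whose regressor $\phi_t=\sqrt{F_t}$ is switched off, or amplified, for long periods.

**The model.** Let $\ell_i$, $i\in\mathbb Z$, be i.i.d. nonnegative integers with $E\ell<\infty$ and $0<P(\ell=0)<1$. Let $\chi_i$ be i.i.d. symmetric signs, independent of the lengths.

Say that episode $i$ *covers* $t$ if $i\le t<i+\ell_i$. Almost surely, finitely many episodes cover $t$; if there is one, let $i(t)$ be the earliest. Put

$$\pi=P(t\text{ is uncovered})=\prod_{j\ge0}P(\ell\le j)\in(0,1),\qquad h(k)=\sum_{j\ge k}P(\ell>j)=E(\ell-k)_+.$$

We use two models.

- *Outages* (here $\nu=0$): $(F_t,\xi'_t)=(0,\chi_{i(t)})$ at covered times, and $(1,0)$ otherwise.
- *Bursts* (here $\nu=a/b$, $b<\infty$): $(F_t,\xi'_t)=\ell_{i(t)}^\nu(1,\chi_{i(t)})$ at covered times, and $(0,0)$ otherwise.

The excitation is either $\xi'$ or a further independent sequence $\xi$ of i.i.d. symmetric signs. By Khintchine's inequality, $\xi\in\mathcal N(q,q)$.

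Both models satisfy $\alpha(k)\le h(k)$ for $k\ge1$. To see this, delete the episodes $i\le0$. The resulting process at times $t\ge k$ is independent of the original process at times $t\le0$. It differs from the original at some time $t\ge k$ only if a deleted episode covers $k$, which has probability at most $h(k)$.

For parts (i)–(iii), take $P(\ell>j)=\frac12(j+1)^{-a-1}$, so that $h(k)\asymp k^{-a}$. The probability that $t$ is covered by an episode longer than $x$ is at most $\sum_{j\ge0}P(\ell>\max(j,x))=O(x^{-a})$. Hence bursts have tails of order $b$. In both models (S) holds with $\beta=EF_t$, and outages satisfy (U).

Outages are not exponentially stable in any $L_q$, because $P(\Phi(t,s)=1)\ge P(\ell>t-s)$.

**Contribution of one long episode.** Fix $t$. For $0\le i\le t$, let $E_i$ be the event that no episode before $i$ covers $i$, and $\ell_i>t-i$. On $E_i$ we have $i(s)=i$ for all $s\in[i,t]$. These events are therefore disjoint, and $P(E_i)\ge\pi P(\ell>t-i)$.

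Let $G_s$ be functions of the lengths. Conditioning on the lengths and using Jensen's inequality gives

$$E\Big|\sum_{s=0}^tG_s\xi_s\Big|^q\ge\sum_{i=0}^tE\Big[1_{E_i}\Big(\sum_{s=i}^tG_s^2\Big)^{q/2}\Big],\qquad E\Big|\sum_{s=0}^tG_s\xi'_s\Big|^p\ge\sum_{i=0}^tE\Big[1_{E_i}\ell_i^{\nu p}\Big|\sum_{s=i}^tG_s\Big|^p\Big]. \tag{18}$$

On $E_i$, the process $Z$ takes a constant value $z$ on $[i,t]$, namely $z=\pi$ for outages and $z=\beta-\ell_i^\nu$ for bursts. So for $0\le k\le t-i$,

$$T_n(t,t-k)=\binom kn(\mu z)^n(1-\beta\mu)^{k-n}.$$

The sign of this expression does not depend on $k$.

Let $N=\lceil1/\mu\rceil$ be large and $t-i\ge2N$. Then $|z|\ge cN^\nu$, so $|T_n(t,t-k)|\ge cN^{n\nu}$ for $N\le k\le2N$. Sum over $i\le t-2N$ in (18) and let $t\to\infty$. This yields

$$\sup_t\|J^{(n)}_t\|_q\ge c\,h(2N)^{1/q}N^{n\nu+1/2}\ \text{ for }\xi,\qquad \sup_t\|J^{(n)}_t\|_p\ge c\,h(2N)^{1/p}N^{(n+1)\nu+1}\ \text{ for }\xi'. \tag{19}$$

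For outages, $R_{n-1}(t,s)=\sum_{r\ge n}T_r(t,s)\ge T_n(t,s)\ge0$ on $E_i$ when $s\ge i$. Hence (19) also holds for $H^{(n-1)}$.

**Proof of Theorem 4.** When the minimum in (17) is attained by its second entry, (19) proves (i) and (ii).

Otherwise, take $F_t$ i.i.d. uniform on $\{0,1\}$, with excitation $\xi$. The variables $T_r(t,s)$, $r\ge0$, are then orthogonal, and for $N\le k\le2N$,

$$ET_n(t,t-k)^2=\binom kn(\mu/2)^{2n}(1-\mu/2)^{2(k-n)}\ge c\mu^n.$$

Thus $\|H^{(n-1)}_{t+1}\|_2\ge\|J^{(n)}_{t+1}\|_2\ge c\mu^{(n-1)/2}$ for $t\ge2N$. This completes (i) and (ii).

For (iii), use outages and $G_s=\Phi(t,s)$, which equals 1 on $E_i$ for $s\ge i$. The right sides of (18) are at least

$$\pi\sum_{j\le t}P(\ell>j)(j+1)^{q/2}\qquad\text{and}\qquad\pi\sum_{j\le t}P(\ell>j)(j+1)^p.$$

They diverge when $a\le q/2$ and $a\le p$ respectively.

Sufficiency in (iv) is Theorem 1 with $(m,\eta)=(qn,1/2)$. For necessity, suppose that $k^{qn/2}\epsilon(k)$ is unbounded. Choose $k_1<k_2<\cdots$ with $\epsilon(k_j)\le1/2$ and $k_j^{qn/2}\epsilon(k_j)\ge4^j$. Use outages with $P(\ell=k_j)=2^{-j}\epsilon(k_j)/k_j$ and the remaining mass at zero. Then

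$$\alpha(k)\le h(k)\le\sum_{k_j>k}2^{-j}\epsilon(k_j)\le\epsilon(k).$$

Products of the $F_t$ are indicators, so $F$ is also $(\epsilon,qn)$-weakly dependent.

For outages, the derivation of (19) did not use the particular law of $\ell$. Take $1/\mu=N=\lfloor k_j/4\rfloor$. Then $h(2N)\ge2^{j-1}k_j^{-qn/2}$, and (19) gives

$$\mu^{-(n-1)/2}\sup_t\|J^{(n)}_t\|_q\ge c\,2^{j/q}\to\infty.\qquad\square$$

**Remark.** Without (U), the exceptional event in (13) cannot in general be removed. In the outage model, replace the value $F_t=0$ by $-\pi/2$. Condition (S) still holds, but with excitation $\xi$,
$$\|\delta_{t+1}\|_q\ge P(\ell>t)^{1/q}(1+\mu\pi/2)^t\to\infty.$$
This is the mechanism of Example 1 in Durmus et al. (2021).

## Appendix A. A maximal inequality for iterated sums

Throughout the appendices, $(m,\eta)$ is admissible and $\gamma=1-\eta$. Thus $\gamma\ge1/2$ and $m\gamma>1$.

Let $X_u$ be centered square random matrices, and let $A_u$ be deterministic matrices of the same size. For an interval $B=(s,t]$, define

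$$\prod_{u\in B}(A_u+zX_u)=\sum_rz^rS_r(B),\qquad S_r^*(B)=\max_{s\le u\le t}|S_r((s,u])|.$$

If $B$ is cut into consecutive intervals $B_1,\dots,B_k$, then

$$S_r(B)=\sum_{r_1+\dots+r_k=r}S_{r_k}(B_k)\cdots S_{r_1}(B_1). \tag{20}$$

**Proposition 3.** *Suppose that $X\in\mathcal D(m,\eta)$ and that $|S_0(B)|\le K_0$ for every interval $B$. Then, for all integers $1\le r\le m$,*

$$\|S_r^*(B)\|_{m/r}\le C|B|^{r\gamma}.$$

*The constant depends only on $K_0$, the dimension, and the constants in the definition of $\mathcal D(m,\eta)$.*

For ordinary strongly mixing sums, bounds of this type are classical (Shao and Yu (1996), Rio (2017)). Fleming-Vázquez (2022) reached the critical rate for single and double sums of bounded stationary observables, under a functional correlation bound. We adapt his induction over scales, using martingale differences in place of independent copies. The passage to $r\ge3$ follows the idea of the extension theorem of Lyons (1998). Limit theorems for iterated sums of any order are given by Kifer (2023).

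We need two lemmas. Both use the estimate

$$\sum_{k=0}^{N-1}(k+1)^{j-2-m\eta}\le CN^{j\gamma-1},\qquad2\le j\le m. \tag{21}$$

If $j\gamma>1$, this follows from $j-2-m\eta\le j\gamma-2$. Otherwise $j=2$, $\eta=1/2$ and $m>2$, and the series converges.

**Lemma 1.** *Let $X$ be centered and $(\omega,m')$-weakly dependent, where $m'\le m$ and $\omega(k)=O(k^{-m\eta})$. Then, for $1\le j\le m'$,*

$$\sum_{t_1,\dots,t_j\in B}\ \max_{l_1,\dots,l_j}|EX_{t_1,l_1}\cdots X_{t_j,l_j}|\le C|B|^{j\gamma}.$$

**Proof.** We use the counting argument of Doukhan and Louhichi (1999). Let $\Sigma_j(N)$ be the supremum over $|B|\le N$ of this sum restricted to ordered tuples. Then $\Sigma_1=0$.

Split each ordered tuple at its largest gap. For a given position and size $k$ of that gap, there are at most $N(k+1)^{j-2}$ tuples. Therefore

$$\Sigma_j(N)\le\sum_{i=1}^{j-1}\Sigma_i(N)\Sigma_{j-i}(N)+CN\sum_{k<N}(k+1)^{j-2}\omega(k).$$

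Conclude by (21) and induction on $j$. $\square$

**Lemma 2.** *Let $X$ be centered and satisfy (SM). Let $|B|\le N$ and $\mathcal G\subset\sigma(X_u,\,u\le\min B-N)$. Let $V$ be a homogeneous polynomial of degree $i\in\{1,2\}$ in the entries of $X_u$, $u\in B$, with coefficients bounded by a fixed constant. Then*

$$\|E(V\mid\mathcal G)\|_{m/i}\le CN^{i\gamma}.$$

**Proof.** Let $U$ be a real variable with tails of order $y'$, let $1\le y<y'$, and let $\alpha$ be the mixing coefficient between $\sigma(U)$ and $\mathcal G$. We claim that

$$\|E(U\mid\mathcal G)-EU\|_y\le C\alpha^{1/y-1/y'}. \tag{22}$$

We may assume $\alpha>0$. If $|U|\le x$, Ibragimov's inequality $|\operatorname{cov}(U,U')|\le4\alpha\|U\|_\infty\|U'\|_\infty$ bounds the $L_1$ norm of the difference by $4x\alpha$. Its $L_y$ norm is then at most $4x\alpha^{1/y}$. For unbounded $U$, truncate at $x=\alpha^{-1/y'}$; the discarded part has $L_y$ norm $O(x^{1-y'/y})$. This proves (22).

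Apply (22) to each of the $O(N^i)$ monomials of $V$, with $y=m/i$ and $y'=b/i$. We obtain

$$\|E(V\mid\mathcal G)-EV\|_{m/i}\le CN^{i}N^{-i\eta}.$$

For $i=1$, $EV=0$. For $i=2$, we use Rio's inequality $|\operatorname{cov}(U,U')|\le2\int_0^{2\alpha}Q_UQ_{U'}$, where $Q_U$ is the upper quantile function of $|U|$ (Rio (2017), Theorem 1.1). It bounds covariances at lag $k\ge1$ by

$$C\alpha(k)^{1-2/b}\le C\alpha(k)^{1-m/b}\le Ck^{-m\eta}.$$

Now (21) with $j=2$ gives $|EV|\le CN^{2\gamma}$. $\square$

**Proof of Proposition 3.** We use the following fact repeatedly. Suppose that $x(N)$ is finite and nondecreasing, and that for all integers $k\ge2$ and $N\ge1$,

$$x(kN)\le C_0k^{y}x(N)+C_kN^{y'},\qquad y<y', \tag{23}$$

with $C_0$ independent of $k$. Then $x(N)\le CN^{y'}$. Indeed, fix $k$ with $C_0k^{y-y'}\le1/2$ and iterate along the powers of $k$.

Set $x_r(N)=\sup_{|B|\le N}\|S_r(B)\|_{m/r}$. This is finite because $\sup_u\|X_u\|_m<\infty$, by the tail condition or by Lemma 1. We first prove $x_r(N)\le CN^{r\gamma}$ by induction on $r$.

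Let $|B|\le kN$. Cut $B$ into at most $k$ consecutive intervals $B_j$ of length $N$, the last possibly shorter. By Hölder's inequality and the induction hypothesis, the terms of (20) in which every $r_j<r$ have total $L_{m/r}$ norm at most $C_kN^{r\gamma}$. What remains is

$$\sum_jP_jS_r(B_j)P'_j, \tag{24}$$

where $P_j,P'_j$ are deterministic and have norm at most $K_0$.

*Step 1: $r\le2$ under (WD).* Here no splitting is needed, since $m/r$ is an even integer. Each entry of $S_r(B)$ is a homogeneous polynomial of degree $r$ with bounded coefficients. Expand its $(m/r)$-th power and apply Lemma 1 with $j=m$.

*Step 2: $r\le2$ under (SM).* Fix a matrix entry, and let $V_j$ be that entry of the $j$-th term of (24). Let $\mathcal G_j=\sigma(X_u,\,u\le\max B_j)$, with $\mathcal G_{-1}$ and $\mathcal G_0$ trivial. By Lemma 2,

$$\|E(V_j\mid\mathcal G_{j-2})\|_{m/r}\le CN^{r\gamma}.$$

The variables $\Delta_j=V_j-E(V_j\mid\mathcal G_{j-2})$ are martingale differences along the even indices, and also along the odd indices. They satisfy $\|\Delta_j\|_{m/r}\le2K_0^2x_r(N)$. The sums below run over one parity class.

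For $r=1$, Rosenthal's martingale inequality (Hall and Heyde (1980), Theorem 2.12) gives

$$\Big\|\sum\Delta_j\Big\|_m\le C\Big(\sum\|\Delta_j\|_m^m\Big)^{1/m}+C\Big\|\sum E(\Delta_j^2\mid\mathcal G_{j-2})\Big\|_{m/2}^{1/2}.$$

We have $E(\Delta_j^2\mid\mathcal G_{j-2})\le E(V_j^2\mid\mathcal G_{j-2})$, and Lemma 2 applies to $V_j^2$. Hence

$$x_1(kN)\le C_0k^{1/m}x_1(N)+C_kN^\gamma.$$

For $r=2$, we use $\|\sum\Delta_j\|_y\le C_yk^{\max(1/2,1/y)}\max_j\|\Delta_j\|_y$. This follows from Burkholder's inequality when $y>1$ and is trivial when $y=1$. With $y=m/2$,

$$x_2(kN)\le C_0k^{\max(1/2,\,2/m)}x_2(N)+C_kN^{2\gamma}.$$

Since $m\gamma>1$ and $\gamma\ge1/2$, both recursions have the form (23).

*Step 3: $r\ge3$.* The triangle inequality in (24) gives $x_r(kN)\le K_0^2k\,x_r(N)+C_kN^{r\gamma}$. Since $r\gamma>1$, (23) applies.

*Step 4: the maximum.* Let $x_r^*(N)=\sup_{|B|\le N}\|S^*_r(B)\|_{m/r}$. An initial segment of $B$ consists of $B_1\cup\dots\cup B_{j-1}$ and an initial segment of $B_j$. So by (20),

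$$S_r^*(B)\le K_0\max_jS_r^*(B_j)+\sum_j\sum_{i<r}S_i^*(B_j)\,|S_{r-i}(B_1\cup\dots\cup B_{j-1})|.$$

Steps 1–3, Hölder's inequality and induction on $r$ give

$$x_r^*(kN)\le K_0k^{r/m}x_r^*(N)+C_kN^{r\gamma}.$$

Since $r/m<r\gamma$, (23) completes the proof. $\square$

## Appendix B. Proofs of Theorems 1, 2 and 3

The matrix $F_0$ does not enter (8). We may therefore put $F_u=\beta I$ for $u\le0$, and $\xi_u=0$ for $u<0$. This preserves the hypotheses.

Set $\lambda=1-\beta\mu$. Unless stated otherwise, $S_r$ is formed with $X_u=Z_u$ and $A_u=(I-\mu\bar F_u)/\lambda$. Then $|S_0(B)|\le K_0$ by (S), and

$$T_r(t,s)=\mu^r\lambda^{t-s-r}S_r((s,t]). \tag{25}$$

The next lemma replaces exponential stability. Comparing random and averaged products block by block is a standard device; see Guo and Ljung (1995) and Durmus et al. (2021). Here the comparison is kept pathwise, so no exponential moment is needed.

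**Lemma 3.** *Assume (S) and $F\in\mathcal D(m,\eta)$. There are $\mu_1\in(0,\mu_0]$ and positive $\sigma(F)$-measurable variables $\tau_t$, not depending on $\mu$, with $P(\tau_t>x)\le Cx^{-\zeta}$. For $s\le t$ and $\mu\le\mu_1$, they satisfy*

$$|\Phi(t,s)|\le Ce^{-\beta\mu(t-s-\tau_t)/2},\qquad\sum_{u=s+1}^t|Z_u|\le C(t-s+\tau_t). \tag{26}$$

**Proof.** Let $f=\sup_u|\bar F_u|$ and $\kappa=eK_0$. An integer $M$ and a number $\mu_1\le\min(\mu_0,1/(\beta M))$ will be chosen below. For $j\ge1$, put

$$B_j=(t-jM,\ t-(j-1)M],\qquad D_j=\sum_{u\in B_j}Z_u,\qquad W_j=\sum_{u\in B_j}(|Z_u|+2f).$$

Under (SM), set

$$Y_j=|D_j|+W_j\min(1,\mu_1W_j).$$

Under (WD), use instead the larger quantity

$$Y_j=M^\gamma+M^{-\gamma}|D_j|_{\rm F}^2+\mu_1M\sum_{u\in B_j}(2|Z_u|_{\rm F}^2+8f^2),$$

where $|\cdot|_{\rm F}$ is the Frobenius norm. In both cases $W_j\le Y_j+1/\mu_1$.

Proposition 3 with $A_u=I$ gives $EY_j\le C(M^\gamma+\mu_1M^2)$, with $C$ independent of $M$ and $\mu_1$. Since $\gamma<1$, we can choose first $M$ and then $\mu_1$ so that

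$$EY_j\le c_0:=\beta M/(8\kappa).$$

*Step 1: a pathwise bound.* Let $\Phi_j$ and $\Psi_j$ be the products over $B_j$ of $I-\mu F_u$ and of $I-\mu\bar F_u$. Let $g(x)=e^x-1-x$. Expanding both products in $\mu$ and using the superadditivity of $g$ on $[0,\infty)$, we get

$$|\Phi_j-\Psi_j|\le\mu|D_j|+g(\mu W_j).$$

We have $\log(1+\kappa g(x))\le\kappa\min(x,x^2)$ for $x\ge0$. Indeed, $g(x)\le x^2$ on $[0,1]$, and $1+\kappa(e^x-1)\le e^{\kappa x}$ by Bernoulli's inequality. Consequently $1+\kappa|\Phi_j-\Psi_j|\le e^{\kappa\mu Y_j}$.

Now expand $\Phi_1\cdots\Phi_k$ using $\Phi_j=\Psi_j+(\Phi_j-\Psi_j)$. A term containing $i$ differences contains at most $i+1$ runs of consecutive $\Psi_j$, and (S) bounds each run. Since $\beta\mu M\le1$,

$$|\Phi(t,t-kM)|\le K_0\prod_{j\le k}\big(e^{-\beta\mu M}+K_0|\Phi_j-\Psi_j|\big)\le K_0\exp\Big(-\beta\mu kM+\kappa\mu\sum_{j\le k}Y_j\Big). \tag{27}$$

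*Step 2: deviations of the sums.* We claim that

$$P\Big(\sum_{j\le k}(Y_j-EY_j)>c_0k\Big)\le Ck^{-\zeta}. \tag{28}$$

Under (SM), $Y_j\le2W_j$ has tails of order $b$. The mixing coefficients of $(Y_j)$ are at most those of $F$. Proposition 3 with $r=1$ and Markov's inequality give (28).

Under (WD), $Y_j-EY_j$ is a polynomial of degree at most two in the entries of $Z_u$, $u\in B_j$. Its coefficients and its number of monomials are bounded. Blocks whose indices differ by $k\ge1$ are at distance at least $k$. Expanding products therefore shows that $(Y_j-EY_j)$ is $(\omega,m/2)$-weakly dependent; at gap zero one uses $\sup_u\|Z_u\|_m<\infty$. Since $m/2$ is even, Lemma 1 bounds the $(m/2)$-th moment of the sum by $Ck^{m\gamma/2}$. This gives (28).

*Step 3: the random time.* Let $k_t\ge1$ be the least integer such that $\sum_{j\le k}Y_j\le4c_0k$ for every $k\ge k_t$. Put $\tau_t=Mk_t$.

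If this inequality fails at some $k\in(2^{i-1},2^i]$, then $\sum_{j\le2^i}(Y_j-EY_j)>c_02^i$, because $Y_j\ge0$. Summing (28) over dyadic scales gives $P(\tau_t>x)\le Cx^{-\zeta}$.

For every $k$ we now have

$$\kappa\sum_{j\le k}Y_j\le\beta(kM+\tau_t)/2. \tag{29}$$

Take $k=\lfloor(t-s)/M\rfloor$. The incomplete block in $\Phi(t,s)$ contributes a factor of at most $e^{\mu W_{k+1}}\le e^{1+\kappa\mu Y_{k+1}}$. Combining (27) with (29) at $k+1$ proves the first bound in (26). The second follows from (29) and $W_j\le Y_j+1/\mu_1$. $\square$

Define $\Omega_{t,\mu}=\{\tau_t\le1/\mu\}$, so that $P(\Omega_{t,\mu}^c)\le C\mu^\zeta$.

**Lemma 4.** *Assume (S) and $F\in\mathcal D(m,\eta)$. Let $k=t-s\ge0$ and $0\le r\le m$, with $m/0=\infty$. Then*

$$\|T_r(t,s)\|_{m/r}\le C\mu^{r\eta}e^{-\beta\mu k/4}\qquad(\mu\le\mu_0), \tag{30}$$

$$\|R_{r-1}(t,s)1_{\Omega_{t,\mu}}\|_{m/r}\le C\mu^{r\eta}e^{-\beta\mu k/4}\qquad(\mu\le\mu_1). \tag{31}$$

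*If (U) also holds, then for every $y\in[1,\infty)$,*

$$\|R_{r-1}(t,s)1_{\Omega^c_{t,\mu}}\|_y\le C(k+1/\mu)^{-\zeta/y}\qquad(\mu\le\mu_1). \tag{32}$$

**Proof.** For $r=0$, (30) and (31) follow from (S) and (26). Let $r\ge1$. By (25) and Proposition 3,

$$\|T_r(t,s)\|_{m/r}\le C\mu^{r\eta}(\mu k)^{r\gamma}e^{-\beta\mu k},$$

which gives (30).

From (7) we have $R_r(s,s)=0$ and $R_r(t,s)=(I-\mu F_t)R_r(t-1,s)+\mu Z_tT_r(t-1,s)$. Hence

$$R_{r-1}(t,s)=T_r(t,s)+\mu\sum_{u=s+1}^t\Phi(t,u)Z_uT_r(u-1,s).$$

On $\Omega_{t,\mu}$, (25) and (26) therefore give the pathwise bound

$$|R_{r-1}(t,s)|\le C(1+\mu k)e^{-\beta\mu k/2}\mu^rS_r^*((s,t]).$$

Proposition 3 yields (31).

Under (U), the $F_u$ are uniformly bounded. By (25), $|T_i(t,s)|\le C(\mu k)^ie^{-\beta\mu k}$ almost surely. Moreover $|\Phi(t,s)|\le Ce^{-\beta\mu k/4}$ when $\tau_t\le k/2$. It follows that

$$|R_{r-1}(t,s)|1_{\Omega^c_{t,\mu}}\le Ce^{-\beta\mu k/4}1_{\{\tau_t>1/\mu\}}+K_11_{\{\tau_t>\max(1/\mu,\,k/2)\}}.$$

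The tail bound for $\tau_t$ gives (32). $\square$

**Proof of Theorem 1.** Since $q\le m/r$, equations (8), (11) and (30) give

$$\|J^{(r)}_{t+1}\|_p\le C\rho(\xi)\mu^{r\eta}\Big(\sum_{k\ge0}e^{-\beta\mu k/2}\Big)^{1/2}\le K\rho(\xi)\mu^{r\eta-1/2}.$$

For the last assertion, let $q$ be even. Expand the $q$-th power of each entry of $S_r(B)$ and apply Lemma 1 with $j=qr$. This gives $\|S_r(B)\|_q\le C|B|^{r\gamma}$. Hence (30) holds in $L_q$, which is all that was used. $\square$

**Proof of Theorem 2.** For (i), apply (11) to the $\sigma(F)$-measurable weights $R_{n-1}(t,s)1_{\Omega_{t,\mu}}$ and use (31).

For (ii), take $m=\max(qn,2a)>2$ and $\eta=a/m$. Then (SM) holds with $b=\infty$, and we have $\zeta=a$ and $n\eta=\min(n/2,a/q)$. The contribution of $\Omega_{t,\mu}$ is bounded as in (i), also when $n=0$. By (11) and (32), the contribution of its complement is at most

$$C\rho(\xi)\Big(\sum_{k\ge0}(k+1/\mu)^{-2a/q}\Big)^{1/2}\le K\rho(\xi)\mu^{a/q-1/2},$$

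since $2a>q$. $\square$

**Proof of Theorem 3.** Let $N=\lceil1/\mu\rceil$, $t_j=t-jN$ and $B_j=(t_{j+1},t_j]$ for $j\ge0$. We first show that, uniformly in $t$,

$$\Big\|\max_{t-N<u\le t}|J^{(n)}_{u+1}|\Big\|_p\le C\mu^{(n+1)\eta-1}. \tag{33}$$

Fix $j$. Set $c_s=\lambda^{t_j-s}$ for $s\in B_j$ and $c_s=0$ otherwise. Form $\hat S_r$ from

$$\hat A_s=\begin{pmatrix}A_s&0\\0&1\end{pmatrix},\qquad\hat X_s=\begin{pmatrix}Z_s&c_s\xi_s\\0&0\end{pmatrix}.$$

Since $0\le c_s\le1$, Proposition 3 applies with constants independent of $j,t,\mu$.

The upper right block of $\hat S_{n+1}((t_{j+1},u])$ is $\sum_{s\le u}S_n((s,u])c_s\xi_s$. By (25), the times $s\in B_j$ contribute to $J^{(n)}_{u+1}$ this block multiplied by $\mu^n\lambda^{u-t_j-n}$. For $t-N<u\le t$, the multiplier is at most $C\mu^ne^{-\beta j}$. Since $p\le m/(n+1)$, the left side of (33) is at most

$$C\mu^n\sum_{j\ge0}e^{-\beta j}\big((j+1)N\big)^{(n+1)\gamma}\le C\mu^{(n+1)\eta-1}.$$

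This proves (33).

Next, (6) gives

$$H^{(n-1)}_{t+1}=J^{(n)}_{t+1}+\mu\sum_{u=1}^t\Phi(t,u)Z_uJ^{(n)}_u.$$

On $\Omega_{t,\mu}$, (26) bounds the last term by

$$C\sum_{j\ge0}(j+1)e^{-\beta j/2}\max_{u\in B_j}|J^{(n)}_u|,$$

where $J^{(n)}_u=0$ for $u\le0$. Together with (33), this proves (i).

For (ii), apply (i) with $m=\max(p(n+1),2a)$ and $\eta=a/m$, so that $\zeta=a$. Since $\xi$ is bounded and $a>p$, (8) and (32) give

$$\|H^{(n-1)}_{t+1}1_{\Omega_{t,\mu}^c}\|_p\le C\sum_{k\ge0}(k+1/\mu)^{-a/p}\le K\mu^{a/p-1}.\qquad\square$$

## Appendix C. Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Apply Burkholder's inequality conditionally on $\phi$, and then Minkowski's inequality. This shows that $(L_tv_t)$ and $(w_{t+1})$ belong to $\mathcal N(p,p)$, with constants $C\sigma_v$ and $C\sigma_w$. Theorem 2(ii) bounds the two remainders.

The transient is $\Phi(t,0)(I-\mu F_0)\tilde\theta_0$, and $|I-\mu F_0|\le1$. Bound $\Phi(t,0)$ by (31) and (32) with $r=0$ and $\zeta=a$. $\square$

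**Proof of Proposition 2.** By (H3), $E(\xi_s\xi_u^T\mid\phi)=1_{\{s=u\}}Q_s$, with $|Q_s|\le C\sigma^2$. By (8), the difference to be bounded at time $t+1$ equals

$$\sum_{s=0}^tE\Big[R_{n-1}Q_s\Phi^T+\sum_{i<n}T_iQ_sR_{n-1-i}^T\Big],$$

where all kernels are evaluated at $(t,s)$.

Take $m=\max(n,2a)>2$ and $\eta=a/m$. Then $\zeta=a$ and $n\eta=\min(n/2,a)$. Put $k=t-s$.

On $\Omega_{t,\mu}$, Hölder's inequality with (30) and (31) bounds the $L_1$ norm of each product by $C\sigma^2\mu^{n\eta}e^{-\beta\mu k/4}$. On the complement, $\Phi$ and the $T_i$ are uniformly bounded, so (32) with $y=1$ gives the bound $C\sigma^2(k+1/\mu)^{-a}$.

Summing over $k$ and using $a>1$, we obtain $C\sigma^2(\mu^{n\eta-1}+\mu^{a-1})$, as required. $\square$
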